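# A Short Convergence Proof for Homogeneous Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the finite-time and nearly fixed-time convergence theorem of Li, Polyakov, Wang and Zheng for homogeneous distributed observers. As in that theorem, the linear part of the plant is homogeneous and jointly observable, the nonlinearity satisfies a Hölder-type bound with a small constant, the graph is strongly connected, the coupling gain is large, and the homogeneity degree is close to zero. The proof traps the error in an explicitly shrinking ellipsoid and recovers the original settling-time bound. In the same setting, it gives input-to-state stability, and fixed-time stability of an observer that switches between two small degrees. An example shows that averaging the two gains, as originally proposed, can fail.

*Key words:* Distributed observer, generalized homogeneity, Hölder condition, invariant ellipsoid, finite-time stability, fixed-time stability.

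## 1 Introduction

In a distributed observer, each node of a network estimates the whole state of a plant from a partial measurement and the estimates of its neighbors. For linear plants, joint observability and strong connectivity suffice for exponential convergence (see Kim et al. (2016), Han et al. (2019)).

Finite-time convergence can be obtained by replacing linear corrections with homogeneous ones of small negative degree. The analysis goes back to Bhat and Bernstein (2005): an ellipsoid that is strictly invariant for the linear system remains so for degrees near zero. This idea was applied to observers by Perruquetti et al. (2008), and homogeneous distributed observers for linear plants were developed by Silm et al. (2019, 2020).

Li et al. (2024) treat plants with Hölder nonlinearities. Their main result, Theorem 5, gives finite-time convergence with an explicit settling time for small negative degrees, and nearly fixed-time convergence for small positive ones. Its proof block-diagonalizes the Laplacian, applies a Schur complement, and differentiates an implicitly defined homogeneous norm. Three appendices supply the continuity of the vector field, the computation of this derivative, and the dependence on the degree.

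This paper gives a shorter proof of that theorem. Instead of differentiating the homogeneous norm, we prescribe a shrinking ellipsoid and check that the error cannot leave it. The output injection, the coupling and the plant nonlinearity are all written as the same matrix power times a bounded vector, so one scalar inequality controls all three. No stability theorem for homogeneous systems is used. The proof also closes a gap in the original argument for unbalanced graphs (Remark 2).

Two further ingredients are borrowed. The weighting of the nodes is standard (Han et al. (2019)). The time-varying change of coordinates appears in Ping et al. (2024, Section 4.1), for a linear prescribed-time observer in the spirit of Holloway and Krstic (2019). There the shrinking radius drives the observer gain, whereas here it occurs only in the proof.

Section 2 collects the preliminaries and Section 3 states the problem. Section 4 treats the linear observer, and Section 5.1 completes the proof of the main theorem. Sections 5.2 and 5.3 and the appendix concern fixed-time convergence and robustness, and are not needed for that proof.

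*Notation.* The Euclidean norm is $|\cdot|$. For a given $n\times n$ matrix $P_a\succ0$, we write $\langle v,w\rangle=v^\top P_aw$, and $\|\cdot\|$ denotes the associated vector and operator norms. For $s>0$ and a square matrix $X$, let $s^X=\exp(X\ln s)$. An $n\times n$ matrix acts blockwise on $z=(z_1,\dots,z_N)\in\mathbb R^{Nn}$, and $\|z\|_P^2=\sum_i\|z_i\|^2$. Finally, $\chi(s)=\max\{s^{1/2},s^{3/2}\}$.

## 2 Preliminaries

### 2.1 Graph Theory

Throughout, the graph is directed and strongly connected, with $N$ nodes, adjacency weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. There is a vector $\zeta$ with $\zeta_i>0$, $\sum_i\zeta_i=1$ and $\zeta^\top\mathcal L=0$ (Han et al. (2019), Lemma 1). Put

$$\theta_i(z)=\sum_j a_{ij}(z_j-z_i),\qquad \langle z,z'\rangle_\zeta=\sum_i\zeta_i\langle z_i,z_i'\rangle .$$

The corresponding norm satisfies $\|z\|_\zeta\le\|z\|_P$. Since $\zeta^\top\mathcal L=0$, the sum $\sum_{i,j}\zeta_ia_{ij}(\|z_j\|^2-\|z_i\|^2)$ vanishes. Expanding the squares therefore gives

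$$\sum_i\zeta_i\langle z_i,\theta_i(z)\rangle=-\frac12\sum_{i,j}\zeta_ia_{ij}\|z_j-z_i\|^2. \tag{1}$$

### 2.2 Generalized Homogeneity

**Lemma 1.** *If $\|X\|\le1/2$, then $\|s^{I+X}\|\le\chi(s)$ for all $s>0$. Moreover, for every $R\ge1$, $s^{I+X}\to sI$ as $X\to0$, uniformly in $s\in(0,R]$.*

**Proof.** Let $\delta=\|X\|\le1/2$. The exponential series gives $\|s^X-I\|\le\exp(\delta|\ln s|)-1$, and hence the first claim. For $s\le1$ it gives $\|s^{I+X}-sI\|\le s^{1-\delta}-s\le\delta$, by the weighted arithmetic–geometric mean inequality. For $1\le s\le R$ it gives the bound $R(R^\delta-1)$. ∎

Let $\|G-I\|\le1/2$. Then $\langle v,Gv\rangle\ge\frac12\|v\|^2$, so for $v\ne0$ the function $s\mapsto\|s^{-G}v\|$ decreases strictly from $\infty$ to $0$. Thus $v$ has a unique *polar form*

$$v=s^G\xi,\qquad s>0,\quad\|\xi\|=1. \tag{2}$$

The number $\|v\|_{\mathbf d}=s$, with $\|0\|_{\mathbf d}=0$, is the *canonical homogeneous norm* (Polyakov (2020)). It is continuous, since the sets $\{\|v\|_{\mathbf d}<s\}$ and $\{\|v\|_{\mathbf d}>s\}$ are the inside and the outside of an ellipsoid. From (2) and the inequality $1\le\chi(1/s)\|v\|$ we get

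$$\|r^Gv\|_{\mathbf d}=r\|v\|_{\mathbf d},\qquad \|v\|_{\mathbf d}\le\max\{\|v\|^2,\|v\|^{2/3}\}. \tag{3}$$

The same construction with $\|\cdot\|_P$ defines $\|\cdot\|_{\tilde{\mathbf d}}$ on $\mathbb R^{Nn}$.

## 3 Problem Statement

The plant and its sensors are

$$\dot x=Ax+Bu+\gamma(t,x)+q_x,\qquad y_i=C_ix+q_{y,i},\quad i=1,\dots,N. \tag{4}$$

Here $x(t)\in\mathbb R^n$ for $t\ge0$, the input $u$ is known, $\gamma$ is continuous, and the perturbation $q=(q_x,q_y)$ is measurable and essentially bounded. Let $C$ be the matrix obtained by stacking the $C_i$.

**Assumption 1.** *The pair $(A,C)$ is observable, and there is a matrix $G_0$ with*

$$AG_0-G_0A=A,\qquad CG_0=0. \tag{5}$$

**Remark 1.** This is the case $L_0=0$ assumed in Theorem 5 of Li et al. (2024). Their equation (6) is printed with the opposite sign of the commutator, but their proof uses (5). The printed sign adds no cases. It implies $CA(I+G_0)=0$, and since they take $I+G_0$ invertible, observability forces $A=0$.

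Node $i$ computes an estimate $\hat x_i$, with error $e_i=\hat x_i-x$. For $q=0$, a Lyapunov stable error equation is called

- *finite-time stable* if $e(t)=0$ for $t\ge T(e(0))$, where $T$ is locally bounded;
- *fixed-time stable* if, in addition, $T$ is bounded;
- *nearly fixed-time stable* if, for every neighborhood of zero, $e(t)$ stays in it after a time independent of $e(0)$.

These properties are meant globally and uniformly. They concern all solutions, which need not be unique, with bounds independent of the plant trajectory and of the initial time. We take the initial time to be $0$.

## 4 Basic Idea of the Proof

Fix $\lambda>0$ and a solution $(P_a,Y)$ of the linear matrix inequality (LMI)

$$P_a\succ0,\qquad P_aA+A^\top P_a+YC+C^\top Y^\top+2\lambda P_a\prec0. \tag{6}$$

Observability serves only to make (6) feasible. Write $P_a^{-1}Y=(\bar H_1,\dots,\bar H_N)$ and set $H_i=\bar H_i/\zeta_i$. The linear observer with coupling gain $\nu$ has the error matrix $M_\nu$ given by

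$$(M_\nu z)_i=(A+H_iC_i)z_i+\nu\theta_i(z).$$

The next lemma is the usual Finsler argument.

**Lemma 2.** *There are $\nu^*,\varepsilon>0$ such that, for all $\nu\ge\nu^*$ and all $z$,*

$$\langle z,M_\nu z\rangle_\zeta\le-(\lambda+\varepsilon)\|z\|_\zeta^2. \tag{7}$$

**Proof.** On the sphere $\|z\|_\zeta=1$, consider the open sets $U_\nu=\{z:\langle z,M_\nu z\rangle_\zeta<-\lambda\}$. By (1), they increase with $\nu$. If the blocks of $z$ are not all equal, then (1) is negative by connectivity, so $z\in U_\nu$ for large $\nu$. If all blocks equal $v$, then $\|v\|=1$ and (6) gives

$$\langle z,M_\nu z\rangle_\zeta=\langle v,(A+P_a^{-1}YC)v\rangle<-\lambda .$$

By compactness, some $U_{\nu^*}$ is the whole sphere, and the maximum of $\langle z,M_{\nu^*}z\rangle_\zeta$ on it is less than $-\lambda$. ∎

We shall split the decay rate as $\lambda=\tau+\kappa$. The part $\tau$ absorbs the plant nonlinearity, and $\kappa$ is spent on shrinking the ellipsoid. The margin $\varepsilon$ absorbs the difference between the homogeneous and the linear observer.

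## 5 Homogeneous Observer Analysis

### 5.1 Globally Homogeneous Distributed Observer

All degrees $\mu$ below satisfy $|\mu|(1+\|G_0\|)\le1/2$, so that Section 2.2 applies. Put

$$G=I+\mu G_0,\qquad K=I+G_0,\qquad \Phi(s)=s^\mu s^G=s^{I+\mu K},\qquad \Phi(0)=0 .$$

By (5), $AG=(G+\mu I)A$ and $C_iG=C_i$. Hence, for $r>0$ and $s\ge0$,

$$Ar^G=\Phi(r)A,\qquad C_ir^G=rC_i,\qquad \Phi(rs)=\Phi(r)\Phi(s). \tag{8}$$

With $\omega_i=C_i\hat x_i-y_i$ and $\theta_i=\theta_i(\hat x)=\theta_i(e)$, the observer of Li et al. (2024) is

$$\dot{\hat x}_i=A\hat x_i+Bu+\gamma(t,\hat x_i)+|\omega_i|^{\mu K}H_i\omega_i+\nu\|\theta_i\|_{\mathbf d}^\mu\theta_i. \tag{9}$$

Its two corrections have the same shape. For $y\ne0$, and for $v=s^G\xi$ in polar form,

$$|y|^{\mu K}H_iy=\Phi(|y|)\,H_i\frac{y}{|y|},\qquad \|v\|_{\mathbf d}^\mu v=\Phi(s)\,\xi. \tag{10}$$

Since $\|\Phi(s)\|\le\chi(s)$, both extend continuously by zero at the origin. In particular, solutions exist locally.

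The Hölder-type condition says that the increments of $\gamma$ have this shape too:

$$\big\|\Phi(\|v\|_{\mathbf d})^{-1}\big(\gamma(t,x+v)-\gamma(t,x)\big)\big\|\le\tau\qquad\text{for all } t\ge0,\ x,\ v\ne0. \tag{11}$$

Under (11) and for $q=0$, the error satisfies $\dot e=F(e,w(t))$ with $\|w_i(t)\|\le\tau$, where

$$F_i(e,w)=Ae_i+|C_ie_i|^{\mu K}H_iC_ie_i+\nu\|\theta_i(e)\|_{\mathbf d}^\mu\theta_i(e)+\Phi(\|e_i\|_{\mathbf d})w_i. \tag{12}$$

**Theorem 1.** *Let Assumption 1 and (6) hold, let the graph be strongly connected, and fix $\nu\ge\nu^*$. There is $\mu^*>0$ with the following property. If $0<|\mu|\le\mu^*$, $q=0$, and (11) holds with $0\le\tau<\lambda$, then the error equation of (9) is nearly fixed-time stable for $\mu>0$ and finite-time stable for $\mu<0$. In the latter case,*

$$T(e(0))\le\frac{\|e(0)\|_{\tilde{\mathbf d}}^{-\mu}}{|\mu|(\lambda-\tau)}. \tag{13}$$

**Proof.** *Step 1: rescaling.* Let $\kappa=\lambda-\tau$ and take any $r_0>\|e(0)\|_{\tilde{\mathbf d}}$. The function

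$$r(t)=(r_0^{-\mu}+\mu\kappa t)^{-1/\mu}$$

solves $\dot r=-\kappa r^{1+\mu}$. It decreases to zero on $[0,T_0)$, where $T_0=r_0^{-\mu}/(|\mu|\kappa)$ if $\mu<0$ and $T_0=\infty$ if $\mu>0$.

Set $z=r^{-G}e$. Then $\|z(0)\|_\zeta\le\|z(0)\|_P<1$. By (3) and (8), $F(r^Gz,w)=\Phi(r)F(z,w)$ term by term, so

$$\dot z=r^\mu\big[F(z,w)+\kappa Gz\big]. \tag{14}$$

*Step 2: comparison with the linear observer.* Let $y$ and $v=s^G\xi$ range over fixed bounded sets, and let $o(1)$ denote terms that tend to zero uniformly as $\mu\to0$. By (3), $s$ is bounded independently of $\mu$. Lemma 1 gives $s^G=sI+o(1)$ and $\Phi(s)=sI+o(1)$. Thus $v=s\xi+o(1)$ and $s=\|v\|+o(1)$, and with (10) we obtain

$$|y|^{\mu K}H_iy=H_iy+o(1),\qquad \|v\|_{\mathbf d}^\mu v=v+o(1),\qquad \Phi(\|v\|_{\mathbf d})=\|v\|I+o(1).$$

These relations are trivial at $y=0$ and $v=0$. On the ball $\|z\|_\zeta\le1$, the $i$-th block of the bracket in (14) is therefore

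$$(M_\nu z)_i+\|z_i\|w_i+\kappa z_i+o(1).$$

By (7),

$$r^{-\mu}\langle z,\dot z\rangle_\zeta\le(-\lambda-\varepsilon+\tau+\kappa)\|z\|_\zeta^2+o(1)=-\varepsilon\|z\|_\zeta^2+o(1). \tag{15}$$

The remainder does not involve $r$, and it is uniform over $\|z\|_\zeta\le1$, $\|w_i\|\le\lambda$ and $0\le\kappa\le\lambda$. Choose $\mu^*$ so that it is less than $\varepsilon/4$. Then $\|z\|_\zeta$ decreases whenever it lies in $[1/2,1]$, so it never reaches $1$. By Lemma 1,

$$\|e(t)\|_\zeta\le\chi(r(t)),\qquad 0\le t<T_0. \tag{16}$$

*Step 3: conclusion.* Since $T_0$ can be made arbitrarily large, (16) excludes finite escape.

If $\mu>0$, then $r(t)\le(\mu\kappa t)^{-1/\mu}$ for every $r_0$, which gives nearly fixed-time convergence.

If $\mu<0$, then (16) gives $e(T_0)=0$. Every time greater than the right-hand side of (13) equals $T_0$ for an admissible $r_0$. So $e$ vanishes at all such times, which proves (13).

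In both cases $\|e(t)\|_\zeta\le\chi(r_0)$ for all $t\ge0$ and all $r_0>\|e(0)\|_{\tilde{\mathbf d}}$. By (3), this gives Lyapunov stability. ∎

The original statement is the case $\lambda=\rho/3$.

**Corollary 1** (Theorem 5 of Li et al. (2024)). *Let Assumption 1 hold, let the graph be strongly connected, and let $q=0$. Fix $\rho>0$, $P_a\succ0$ and $Y$, and define $H_i$ as in Section 4. Take $\nu$ sufficiently large, and then $\mu\ne0$ sufficiently close to zero. Suppose that*

$$P_aA+A^\top P_a+YC+C^\top Y^\top+\rho(P_aG+G^\top P_a)\prec0. \tag{17}$$

*Suppose also that, for some $0<\tau<\rho/3$ and all $t$, $x$ and $e\ne0$, the vector $\Gamma$ with blocks $\gamma(t,x+e_i)-\gamma(t,x)$ satisfies*

$$\big\|\,\|e\|_{\tilde{\mathbf d}}^{-G}\,\Gamma\,\big\|_P\le\tau\|e\|_{\tilde{\mathbf d}}^\mu. \tag{18}$$

*Then the error equation of (9) is nearly fixed-time stable for $\mu>0$. For $\mu<0$ it is finite-time stable, with*

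$$T(e(0))\le\frac{3}{\mu(3\tau-\rho)}\|e(0)\|_{\tilde{\mathbf d}}^{-\mu}.$$

**Proof.** Since $P_aG+G^\top P_a\succeq P_a$, inequality (17) implies (6) with $\lambda=\rho/3$. Condition (18) for $e=(v,0,\dots,0)$ is (11). Apply Theorem 1. ∎

The additional LMI on the Laplacian assumed by Li et al., their (12), is not needed.

**Remark 2.** The original proof relies on an unweighted form of (7), their inequality (22), whose coupling term is $-\nu(\mathcal L+\mathcal L^\top)\otimes P_a$. On an unbalanced graph, $\mathbf 1^\top(\mathcal L+\mathcal L^\top)\mathbf 1=0$ while $(\mathcal L+\mathcal L^\top)\mathbf 1\ne0$. So $\mathcal L+\mathcal L^\top$ is indefinite, and that inequality fails for large $\nu$. The weights $\zeta_i$ remove this difficulty. Any $\nu$ for which their (22) does hold is also covered: the proof of Theorem 1 then applies with unit weights in the inner product, $\lambda=\rho/3$ and $\varepsilon=\rho/6$.

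### 5.2 Locally Homogeneous Distributed Observer

For fixed-time estimation, Theorem 6 of Li et al. (2024) averages the corrections in (9) over two degrees $\mu_0<0<\mu_\infty$. That statement is false without further hypotheses, as Appendix A shows. We prove a fixed-time result for a different observer, which switches degrees on the unit sphere, like the controllers of Polyakov et al. (2015).

Let $\ell(s)=s^{\mu_0}$ for $s\le1$ and $\ell(s)=s^{\mu_\infty}$ for $s\ge1$. Put $D(s)=s\,\ell(s)^{G_0}$, and redefine $\Phi(s)=\ell(s)D(s)$. For $v\neq0$, let $\|v\|_*$ be the unique $s$ with $\|D(s)^{-1}v\|=1$. This is the canonical norm for the degree $\mu_0$ if $\|v\|\le1$, and for $\mu_\infty$ otherwise. The observer is

$$\dot{\hat x}_i=A\hat x_i+Bu+\gamma(t,\hat x_i)+\ell(|\omega_i|)^KH_i\omega_i+\nu\,\ell(\|\theta_i\|_*)\,\theta_i. \tag{19}$$

Its corrections again extend continuously by zero.

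**Theorem 2.** *Let Assumption 1 and (6) hold, let the graph be strongly connected, and fix $\nu\ge\nu^*$. Let $\mu_0<0<\mu_\infty$ be sufficiently close to zero. Suppose that $q=0$ and that (11) holds with the new $\Phi$, with $\|\cdot\|_*$ in place of $\|\cdot\|_{\mathbf d}$, and with $0\le\tau<\lambda$. Then the error equation of (19) is fixed-time stable, with settling time at most*

$$T_{\max}=\frac1{\lambda-\tau}\left(\frac1{|\mu_0|}+\frac1{\mu_\infty}\right).$$

**Proof.** Let $\kappa=\lambda-\tau$, $\dot r=-\kappa r\ell(r)$ and $z=D(r)^{-1}e$, where $r(0)=r_0$ is any number for which $\|z(0)\|_P<1$. By (8), $AD(r)=\Phi(r)A$ and $C_iD(r)=rC_i$.

For all $r,s>0$ there is $m\in[\mu_0,\mu_\infty]$ with $\ell(rs)=s^m\ell(r)$, and then

$$D(rs)=D(r)s^{I+mG_0},\qquad \Phi(rs)=\Phi(r)s^{I+mK}.$$

For the output injection, use this with $s=|C_iz_i|$. For the coupling and the nonlinearity, use it with $s=\|D(r)v\|_*/r$, where $v=\theta_i(z)$ and $v=z_i$ respectively. In these two cases $\|s^{-(I+mG_0)}v\|=1$, so $s$ is the canonical norm of $v$ for the degree $m$. Terms with zero argument vanish.

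Hence (14) holds whenever $r\ne1$, with $\ell(r)$ in place of $r^\mu$, and with each term in the bracket carrying its own degree in $[\mu_0,\mu_\infty]$. Step 2 estimates these terms separately, so (16) follows, with

$$T_0=\int_0^{r_0}\frac{ds}{\kappa s\ell(s)}.$$

As $r_0\to\infty$, this time increases continuously to $T_{\max}$. As in Step 3, $\|e\|_\zeta\le\chi(r_0)$ on $[0,T_0]$ and $e=0$ on $[T_0,T_{\max}]$. Since the initial time is arbitrary, $e$ also vanishes after $T_{\max}$. Lyapunov stability follows because $r_0$ can be taken small when $e(0)$ is small. ∎

### 5.3 Robustness Analysis

**Proposition 1.** *Under the hypotheses of Theorem 1 or Theorem 2 other than $q=0$, and for degrees sufficiently close to zero, the corresponding error equation is input-to-state stable with respect to $q$.*

**Proof.** Let $\bar q>0$ be an essential bound on $\|q_x\|$ and all $|q_{y,i}|$. Put $r_q=c\max\{\bar q^2,\bar q^{2/3}\}$ with $c\ge1$. Extend $r(t)$ by zero after $T_0$, and rescale the error by $\tilde r=\max\{r,r_q\}$ instead of $r$.

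Equation (14), now valid almost everywhere, changes in three ways:

- $C_iz_i$ becomes $C_iz_i-q_{y,i}/\tilde r$;
- each block of the bracket gains the term $-\Phi(\tilde r)^{-1}q_x$;
- $\kappa$ becomes $0$ while $\tilde r$ is constant, which only improves (15).

Both rescaled perturbations have norm at most $\chi(1/\tilde r)\bar q\le c^{-1/2}$. So Step 2 gives (15) with an additional term $O(c^{-1/2})$. For large $c$ and small degrees, the right-hand side is still negative when $1/2\le\|z\|_\zeta\le1$. Therefore

$$\|e(t)\|_\zeta\le\chi(r(t))+\chi(r_q),\qquad t\ge0 .$$

Let $r_0$ decrease to its infimum. The first term is then bounded by a class $\mathcal{KL}$ function of $(\|e(0)\|_P,t)$, and the second is a class $\mathcal K$ function of $\bar q$. ∎

## 6 Conclusion

The convergence theorem for the homogeneous distributed observer follows from a weighted inequality for the linear observer and the uniform limit $s^{I+X}\to sI$. The same two facts give robustness, and fixed-time convergence of a switched observer. All results here assume (5), a large coupling gain and degrees near zero. As in the original theorem, the admissible range of degrees is not computed explicitly.

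## Appendix A. Averaged Gains Can Fail

For $\gamma=0$, the hypotheses of Theorem 6 of Li et al. (2024) are:

- Assumption 1, strong connectivity, and monotonicity of both dilations;
- inequality (6) with $\lambda=\rho$, and (17) for both degrees with $Y/2$ in place of $Y$;
- $\Delta+\Delta^\top\succ0$, where $\Delta$ is the nonsingular block of the Laplacian.

We give data satisfying these hypotheses for which the averaged observer is not fixed-time stable, for any $\nu$ and any sufficiently small $\mu_0<0<\mu_\infty$.

*The data.* Let $A$ be the $4\times4$ matrix with ones on the superdiagonal and zeros elsewhere. Let

$$G_0=\operatorname{diag}(0,1,2,3),\qquad c=(1,0,0,0),\qquad b=(1,1,1,\tfrac9{10})^\top .$$

Take two mutually connected nodes, so that $\Delta=2$, with $C_1=C_2=c$ and $H_1=H_2=-kb$. Then $P_a^{-1}YC=-kbc$.

In the coordinates $y=v_1$ and $\eta_j=v_{j+1}-b_{j+1}v_1$, $j=1,2,3$, the system $\dot v=(A-kbc)v$ reads

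$$\dot y=\eta_1+(1-k)y,\qquad \dot\eta=Z\eta+dy .$$

Here $Z$ and $d$ do not depend on $k$, and $Z$ has the Hurwitz characteristic polynomial $s^3+s^2+s+\frac9{10}$. Let $QZ+Z^\top Q=-I$ and define $v^\top P_av=y^2+\eta^\top Q\eta$. The derivative of this form is negative definite for all large $k$. Fix $k$ so that this holds for both $k$ and $k/2$. All the hypotheses then hold for small $\rho$ and small degrees.

*An intermediate scale.* On the subspace $e_1=e_2=v$, the coupling vanishes and the error equation is

$$\dot v=Av-\tfrac k2\big(|cv|^{\mu_0K}+|cv|^{\mu_\infty K}\big)b\,cv .$$

Set $v=r^{I+\mu_0G_0}z$, where the constant $r$ satisfies $r^{\mu_\infty-\mu_0}=1/2$. After rescaling time by $r^{\mu_0}$,

$$\dot z=f(z):=Az-\tfrac k2\big(|cz|^{\mu_0K}+2^{-K}|cz|^{\mu_\infty K}\big)b\,cz .$$

By Lemma 1, as the degrees tend to zero, $f(z)\to Jz$ uniformly on bounded sets, where $J=A-\frac k2(I+2^{-K})bc$.

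The characteristic polynomial of $J$ is $s^4+\alpha_1s^3+\alpha_2s^2+\alpha_3s+\alpha_4$, with

$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\tfrac k2\big(\tfrac32,\tfrac54,\tfrac98,\tfrac{153}{160}\big).$$

Since $\alpha_1\alpha_4/(\alpha_2\alpha_3)=51/50>1$, the Hurwitz determinant $\alpha_1\alpha_2\alpha_3-\alpha_3^2-\alpha_1^2\alpha_4$ is negative. Zero is not a root, and a nonzero imaginary root would make this determinant vanish. Thus $J$ is hyperbolic and unstable.

*Failure of fixed-time stability.* We use Ważewski's classical connectedness argument. Split $z=(z_+,z_-)$ along the unstable and stable subspaces of $J$. Choose Euclidean norms on them in which $|z_+|$ has positive derivative and $|z_-|$ has negative derivative along $\dot z=Jz$, wherever they are nonzero.

Let $\mathcal B=\{|z_+|\le1,\ |z_-|\le1\}$. Every field sufficiently close to $Jz$ on $\mathcal B$ points strictly outward on the face $|z_+|=1$ and strictly inward on the face $|z_-|=1$.

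First let such a field be smooth and vanish at zero, and fix $T>0$. Consider the initial points in $\mathcal B$ whose solutions leave $\mathcal B$ before time $T$, and those whose solutions satisfy $|z_+|<1$ throughout $[0,T]$. These two sets are disjoint, nonempty and relatively open. Since $\mathcal B$ is connected, some point lies in neither. Its solution stays in $\mathcal B$ on $[0,T]$ and meets the outward face, necessarily at time $T$.

For small degrees, $f$ is a uniform limit on $\mathcal B$ of such smooth fields. By the Arzelà–Ascoli theorem, $\dot z=f(z)$ also has a solution with $z(0)\in\mathcal B$ and $|z_+(T)|=1$. Since $T$ is arbitrary, the error equation is not fixed-time stable.
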